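# Post-Deployment Fairness from One Log: Polynomial-Rate Certificates for Mixing Policies on Evolving Graphs with Thin Causal Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender shapes the graph on which it is later judged. A fairness audit of the logged graph therefore need not describe the graph that a new policy would create. We show that one propensity-logged run can certify the latter at a polynomial rate, with hidden states and unknown nonlinear dynamics.

The result needs three conditions:

1. Policies are fixed local rules, and the logging policy gives each slate probability at least $\epsilon$.
2. The hidden state mixes exponentially under the *target* policy, with known constants.
3. The audited events have separated, layered causal histories of bounded degree and treewidth, on a dependency schedule that the policy does not affect.

The third condition holds with high probability in growth models with preferential attachment or copying, and in networks driven by temporary random introductions. On such streams of size $n$, a signed importance-weighting estimator attains error $O(n^{-c/\log(1/\epsilon)})$. No mixing is required of the logging policy, and no smallness of one-step influences.

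For temporary introductions we prove three lower bounds. The order $1/\log(1/\epsilon)$ of the exponent is optimal. If only outcomes mix, error of order $1/\log n$ is unavoidable. If only the logging policy mixes, constant error is unavoidable.

## 1 Introduction

A platform that is about to replace its link recommender wants to know how the replacement will treat each group once the graph has adjusted to it. Its evidence is a single run of the old policy.

Li and Zou (2026) address this setting with COPF. Their framework explores, logs propensities, and certifies group differences in the effect of exposure under temporal mixing and bounded local interference. The certificate concerns the contexts that occurred in the audit window. After a policy change, the platform must deploy and audit again. We ask whether the result of that later audit can be certified in advance.

The obstacle is the size of the causal history. A recommendation depends on several earlier events, each of which depends on several more. Under exponential mixing, accuracy $\eta$ requires looking back about $\log(1/\eta)$ generations, which contain a power of $1/\eta$ decisions. Importance weighting pays a factor of up to $1/\epsilon$ for each decision. Its worst-case sample size is therefore exponential in a power of $1/\eta$.

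We reduce this to a polynomial when the histories are *thin*, meaning layered and of bounded degree and treewidth. Up to error $\eta$, the effect of fully deploying a mixing policy is a signed combination of the effects of *pilots*. Each pilot applies the policy to only $O(\log(1/\eta))$ events, so the log contains enough information about it. The coefficients are explicit and depend on the dynamics only through the mixing constants.

The difficult step is to show that this signed expansion converges. Mixing controls probability distributions, whereas the expansion involves signed and complex perturbations at exponentially many places. We prove that, on thin histories, mixing also controls these perturbations, within a radius that does not shrink with depth.

## 2 Related Work

**Performative prediction and long-term fairness.** Deployment changes the data distribution (Perdomo et al., 2020) and can undo fairness established beforehand (Mishler and Dalmasso, 2022). For link recommenders, Akpinar et al. (2022) and Zhang et al. (2023) study long-term effects in specified network models. We use the benefit-parity criterion of Li and Zou (2026), evaluated on the graph that the target policy generates.

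**Off-policy evaluation with hidden state.** The closest result is due to Hu and Wager (2023). For non-interacting units, they obtain the minimax polynomial rate under overlap and mixing by weighting a truncated history. Their histories are paths. We obtain polynomial rates for histories that branch exponentially and contain feedback between users, although we do not obtain an exact exponent. Jia, Kallus and Yu (2023) allow neighbors' treatments to matter, but states evolve independently given the treatments. Li and Wager (2022) allow observed states to interact, under a contraction condition in a mean-field regime.

**Interference in networks.** Leung (2022) assumes that effects on outcomes decay with distance. Theorem 5.2(b) shows that such decay alone cannot give polynomial rates for our problem. Signed weights for low-order interactions appear in Cortez-Rodriguez, Eichhorn and Yu (2023) and Loomba and Eckles (2026). There, a restriction on interactions is assumed, or its failure is kept as a bias term. We derive a summable expansion from mixing. Farias et al. (2022) use Taylor corrections in Markovian experiments. Du (2026) treats evolving graphs through exposure summaries that are assumed sufficient.

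**Correlation decay and complex perturbations.** Truncating a power series that is controlled in a complex disc follows Barvinok (2016). Peters and Regts (2019) and Shao and Sun (2019) extend a given real contraction of a tree recursion to a complex neighborhood. Here no contraction is given. The norm in Appendix A is the classical analogue of the strategy norm of Gutoski (2012).

## 3 Problem Setup

A stream is a finite sequence of events. Event $v$ has a list $\mathrm{pa}(v)$ of earlier events, its *parents*. These lists form the *schedule*, which is logged and unaffected by the policy. We condition on it until Section 5.

Each event writes a *record* $X_v$ in a finite set of arbitrary size. Records may hold links, friend lists, node memories and latent preferences. The realized graph is stored in the records, so it does depend on the policy.

Event $v$ proceeds in three steps.

1. Nature draws a context $W_v$ and potential values $(Y_v(a),X_v(a))$, one pair for each slate $a$ in a finite set. Their law is unknown, may vary with $v$, and depends on the past only through $X_{\mathrm{pa}(v)}$. The context includes the candidates and their groups.
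2. The platform draws a slate $D_v$ from its policy given $W_v$, using fresh randomness.
3. The outcome is $Y_v=Y_v(D_v)$ and the record is $X_v=X_v(D_v)$.

### 3.1 Logging protocol and assumptions

The logging policy $\pi^0_v(a\mid W_v)$ and the target policy $\pi_v(a\mid W_v)$ are fixed in advance. The log contains $(W_v,D_v,Y_v)$ and the propensities. It need not contain the records.

**Assumption 3.1 (Overlap).** For some $\epsilon\in(0,1/2]$, we have $\pi_v^0(a\mid W)\ge\epsilon$ for all $v,a,W$.

**Assumption 3.2 (Mixing under the target).** There are $A\ge1$ and $\beta>0$ with the following property. Take a set $B$ of events and an integer $h\ge1$. Run $\pi$ on the events that have a directed path of length less than $h$ to $B$, including $B$ itself, and pin all other records. For any two choices of pinned values, the laws of $X_B$ differ by at most $A|B|e^{-\beta h}$ in total variation.

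For example, suppose that changing parent $u$ changes the law of $X_v$ by at most $c_{vu}$, with $\sum_u c_{vu}\le e^{-\beta}$. Sequential maximal coupling then gives the assumption with $A=1$. In general, the assumption allows arbitrarily strong one-step influences and any positive rate $\beta$.

Fix an integer $k\ge2$. Relative to an audited event $o$, the *depth* of $v$ is the length of a shortest directed path from $v$ to $o$. The *history* $H_o$ consists of the events of depth less than $k$. Its *boundary* consists of those of depth $k$.

**Definition 3.3 (Thin and separated histories).** For an integer $w\ge2$, the history $H_o$ is *$w$-thin* if:

- Each event of depth $j<k$ has at most $w$ parents, all of depth $j+1$.
- $H_o$ is partitioned into possibly empty *bags*, indexed by a finite rooted tree, with $o$ in the root bag. Each bag has at most $w$ events and at most $w$ child bags. An event and any parent in $H_o$ lie in equal or adjacent bags.

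A family of histories is *separated* if they are disjoint and no boundary event lies in, or descends from, any of them.

These conditions can be checked from the schedule. For layered histories of bounded degree, thinness amounts to bounded treewidth (Ding and Oporowski, 1995).

**Definition 3.4 (Post-deployment statistics and gaps).** An *audit statistic* has the form
$$f_o=\sum_a\varphi_o(W_o,a,Y_o(a)),$$
where $\varphi_o$ is known, $|\varphi_o|\le1$ and $|f_o|\le1$. For a set $\mathcal O$ of events, put
$$V_{\mathcal O}(\pi)=\frac1{|\mathcal O|}\sum_{o\in\mathcal O}\mathbb E^\pi[f_o],$$
where the entire stream follows $\pi$.

For a group $s$, let $p_s$ be this value when $f_o$ is the fraction of candidates in $s$. Let $t_s$ be its value when $f_o$ is the candidate average of $\mathbf 1\{\text{group}=s\}(Y^{(1)}-Y^{(0)})$. Here $Y^{(1)}$ and $Y^{(0)}$ average a candidate's binary outcome over specified distributions of slates that show or omit it. For groups of positive mass, define
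$$\tau_s=t_s/p_s,\qquad g^{\rm TE}(\pi)=\max_{s,s'}|\tau_s-\tau_{s'}|.$$

Utility and auditor–residual correlations are also audit statistics after scaling.

**Goal.** Estimate $V_{\mathcal O}(\pi)$ and $g^{\rm TE}(\pi)$, with finite-sample guarantees, from one run of $\pi^0$.

## 4 Methodology

### 4.1 Signed history weights

Define the likelihood ratios and the pseudo-outcome
$$\rho_v=\frac{\pi_v(D_v\mid W_v)}{\pi^0_v(D_v\mid W_v)},\qquad \rho_S=\prod_{v\in S}\rho_v,\qquad \hat f_o=\frac{\varphi_o(W_o,D_o,Y_o)}{\pi^0_o(D_o\mid W_o)}.$$

Let $M=M(A,\beta,w)$ be the integer in Lemma B.2. Give the root bag level $0$, and call the bags at levels $1,1+M,1+2M,\dots$ *gates*. For a gate $b$, let $\mathrm{blk}(b)$ be the events in the bags $0,\dots,M-1$ levels below $b$. Let $\mathrm{next}(b)$ be the gates $M$ levels below it.

Working upward from the leaves, form the polynomials
$$Q_b(z)=\rho_{\mathrm{blk}(b)}\Big(1-z+z\prod_{b'\in\mathrm{next}(b)}Q_{b'}(z)\Big),\qquad Q(z)=\rho_{\mathrm{root}\setminus\{o\}}\prod_{b\text{ at level }1}Q_b(z).\tag{1}$$

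The value $Q(1)$ is the ordinary importance weight of the history. Our weight $\omega_o$ is instead **the sum of the coefficients of $z^0,\dots,z^k$ in $Q$**. For $N=|\mathcal O|$ audited events, the estimator is
$$\widehat V=\frac1N\sum_{o\in\mathcal O}\omega_o\hat f_o .$$
Computing it requires only polynomial multiplication truncated at degree $k$.

### 4.2 Theory: from mixing to post-deployment gap bounds

Throughout this subsection, Assumptions 3.1 and 3.2 hold, and the audited histories are separated and $w$-thin. The constant $C$ depends only on $(A,\beta,w)$. Proofs are in the appendix.

Let $\mathcal F$ be generated by the events that neither lie in nor descend from the audited histories. It determines all boundary records. Write $\theta_o$ for the mean of $f_o$ when $H_o$ is run under $\pi$ from these boundary records.

**Lemma 4.1 (Small pilots).** The weight $\omega_o$ is a linear combination of ratios $\rho_S$ with $|S|\le Ck$, and $|\omega_o\hat f_o|\le\epsilon^{-Ck}$.

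**Lemma 4.2 (Pilots reproduce full deployment).**
$$\big|\mathbb E^{\pi^0}[\omega_o\hat f_o\mid\mathcal F]-\theta_o\big|\le2^{1-k}.$$

**Theorem 4.3 (One log $\Rightarrow$ post-deployment certificate).** Under Assumptions 3.1 and 3.2, let $N$ events have separated $w$-thin histories of depth $k\ge2$. For each audit statistic, with probability at least $1-\alpha$,
$$|\widehat V-V_{\mathcal O}(\pi)|\le E(\alpha):=2^{1-k}+2Awe^{-\beta(k-1)}+\epsilon^{-Ck}\sqrt{\frac{2\log(2/\alpha)}N}.$$

The exponent of $1/\epsilon$ is linear in the depth $k$, although a history may contain exponentially many events. Taking $k$ near $\log N/(4C\log(1/\epsilon))$ makes all three terms polynomially small in $N$.

**Corollary 4.4 (Fairness certificate).** In the setting of Theorem 4.3, suppose there are $m$ groups. Estimate each $t_s$ and $p_s$ as above, and let $\hat g^{\rm TE}$ be the plug-in gap. With probability at least $1-\alpha$, provided every $\hat p_s$ is positive,
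$$|\hat g^{\rm TE}-g^{\rm TE}(\pi)|\le\frac{4E(\alpha/(2m))}{\min_s\hat p_s}.$$

### 4.3 Deployment stability

A union bound makes Theorem 4.3 simultaneous over a finite auditor family $\mathcal H$ and a finite family $\Pi$ of policies satisfying Assumption 3.2. Suppose a predictor's $\omega$-weighted residual correlations are at most $\eta$ in the log. Then its residual correlations under the corresponding deployment are at most $\eta+E(\alpha/(|\mathcal H||\Pi|))$. The policy may be selected from $\Pi$ after seeing the estimates.

**Remark 4.5 (Future events).** Suppose the audited histories are isomorphic, including their kernels, target rules and statistic. The same error bound then applies to the mean at any future event with an isomorphic history run under $\pi$, provided its boundary does not descend from that history. This is because inequality (7) below is uniform over boundary records.

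## 5 Results for Evolving Graphs

We apply the certificate to two families of streams. In both, the kernels are unknown and may differ between events.

**Growth streams.** There are $n$ events. Event $t\ge2$ draws $d$ parents independently and uniformly from the earlier events. The audit window $\mathcal W$ is the second half of the stream.

If records are links with endpoint profiles, the draws supply candidates in proportion to their degrees. If records are users with friend lists, they supply friend-of-friend candidates, as in Jackson and Rogers (2007). Links are permanent, and degrees in the realized graph may be unbounded.

**Churn streams.** There are $n$ users, with $n$ even, and $T>\log n$ rounds. Each round introduces pairs through an independent uniform perfect matching, and an introduction stays live for $\ell\ge1$ rounds. For $t\ge2$, event $(i,t)$ has parents $(j,t-1)$ for all $j$ within $r\ge1$ hops of $i$ through live introductions, including $j=i$. The window $\mathcal W$ is the last round.

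Here users can react repeatedly to each other's current states and close triangles.

**Theorem 5.1 (Polynomial rate).** Fix $A,\beta$ and either $d$ or $(\ell,r)$. Suppose Assumptions 3.1 and 3.2 hold for every schedule. There are $c,C>0$, depending only on these parameters, such that each audit statistic has an estimator with
$$|\widehat V-V_{\mathcal W}(\pi)|\le C\,n^{-c/\log(1/\epsilon)}$$
with probability at least $1-Cn^{-c}$. The same rate holds for $g^{\rm TE}(\pi)$ when the number of groups and a positive lower bound on their masses are also fixed.

**Theorem 5.2 (Limits).** Consider churn streams with fixed $(\ell,r)$, large $n$, and $4\log_2n\le T\le n$. Fix $\epsilon\in(0,1/2]$. In each case below there are two environments with the same policies, two groups of equal mass, and overlap $\epsilon$. Every estimator of $g^{\rm TE}(\pi)$ makes at least the stated error, with probability at least $1/5$, in one of them.

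| Case | What satisfies the inequality in Assumption 3.2 | Error |
|---|---|---|
| (a) | Records under the target, with $A=1$ and any given $\beta$ | $\frac12e^{-\beta}n^{-3\beta/\log(1/\epsilon)}$ |
| (b) | Contexts, exposures and potential outcomes under both policies, with $A=1$, $\beta=\log2$ | $1/(64\log_2n)$ |
| (c) | Records under the logging policy, with $A=1$, $\beta=\log2$ | $1/2$ |

Under the assumptions of Theorem 5.1, the minimax error on these churn streams is therefore $n^{-\Theta(1/\log(1/\epsilon))}$, up to constant factors. Cases (b) and (c) show that neither mixing of outcomes nor mixing of the logged process can replace Assumption 3.2.

## 6 Conclusion and Future Work

On thin histories, overlap and mixing of the target dynamics suffice to certify post-deployment fairness at a polynomial rate from one run.

The result has limits. The constant $c$ produced by the proof is very small, so practical sample sizes remain to be studied. The mixing constants are inputs to the method. The theorem does not cover schedules changed by the policy, or a global model retrained within the audited histories. It also does not cover permanent interaction networks whose histories have growing treewidth.

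## Impact Statement

These certificates could help assess a recommender before it is launched. Their validity depends on an assumption about hidden dynamics under a policy that has not been run. Theorem 5.2 shows that a well-behaved log is not enough to justify that assumption.

# Appendix

**Appendix roadmap.** Appendix A expresses a thin history as a multilinear recursion. Appendix B derives complex stability of that recursion from mixing. Appendices C and D prove the results of Sections 4.2 and 5.

## A Channels

Fix one audited history and its boundary records. Order its events by decreasing depth, breaking ties arbitrarily. Every parent then precedes its children. Let $P_v(x_v\mid x_{\mathrm{pa}(v)})$ be the record kernel under $\pi$.

Let $b$ be a non-root bag with parent bag $b^-$. Call the records in $b$ *outputs* and those in $b^-$ *inputs*. A *channel* at $b$ is a nonnegative function $\nu(x_b\mid x_{b^-})$ satisfying two linear constraints:

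- It sums to one over $x_b$.
- For each $v\in b$, the marginal of the outputs up to $v$ does not depend on inputs after $v$.

By the chain rule, channels are exactly the rules that draw each output in order, using only earlier inputs and outputs. They form a compact convex set containing the strictly positive uniform channel.

Let $\mathcal Z_b$ be the space of complex functions satisfying the homogeneous versions of these constraints. It is closed under taking real and imaginary parts. Adding a small real element of $\mathcal Z_b$ to the uniform channel gives a channel. Hence $\mathcal Z_b$ is the complex span of differences of channels.

Define a norm on complex functions of $(x_b,x_{b^-})$ by
$$\|\sigma\|=\min\{t\ge0:\ |\sigma|\le t\,\Omega\text{ pointwise for some channel }\Omega\}.$$
Convexity gives the triangle inequality. Every channel has norm one.

**Lemma A.1.** Let $\psi$ range over deterministic rules that choose each input from earlier outputs. Then
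$$\|\sigma\|\le\max_\psi\sum_{x_b}|\sigma(x_b\mid\psi(x_b))|.$$

*Proof.* List the inputs and outputs in order as $y_1,\dots,y_m$. Put $a_m=|\sigma|$. Obtain $a_{j-1}$ from $a_j$ by summing over $y_j$ if it is an output, and maximizing over $y_j$ if it is an input. Backward induction shows that $a_0$ is the displayed maximum.

Let $\Omega$ draw output $y_j$ with probabilities $a_j/a_{j-1}$, or uniformly if the denominator vanishes. At inputs we have $a_j\le a_{j-1}$. Multiplying these relations gives $|\sigma|\le a_0\Omega$. ∎

**Gluing.** Given functions $\nu_{b'}$ at the children $b'$ of $b$, define
$$\Gamma_b(\nu)(x_b\mid x_{b^-})=\sum_{(x_{b'})}\ \prod_{v\in b}P_v(x_v\mid x_{\mathrm{pa}(v)})\prod_{b'}\nu_{b'}(x_{b'}\mid x_b).$$
Thinness ensures that every record needed by $P_v$ appears in this expression or belongs to the boundary.

If the arguments are channels, the formula describes running the events of $b$ and its children in order. The result is therefore a channel. Since $\Gamma_b$ is multilinear with nonnegative coefficients,
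$$\|\Gamma_b(\sigma)\|\le\prod_{b'}\|\sigma_{b'}\|.\tag{2}$$

Let $\Phi_{b,h}$ be the composition of these maps from the bags $h$ levels below $b$ up to $b$. It is constant if there are no such bags, and $\Phi_{b,0}$ is the identity.

A family $\sigma=(\sigma_{b'})$ is a *$\delta$-perturbation* if $\sigma_{b'}\in\mathcal Z_{b'}$ and $\|\sigma_{b'}\|\le\delta$ for every $b'$. For channel families $\nu$ and $\nu'$, multilinearity makes $\Phi_{b,h}(\nu+\sigma)$ a complex affine combination of channels. Thus $\Phi_{b,h}(\nu+\sigma)-\Phi_{b,h}(\nu')\in\mathcal Z_b$.

## B From Mixing to Complex Stability

All constants in this appendix depend only on $(A,\beta,w)$.

**Lemma B.1 (Channels mix).** There are $\kappa>0$ and an integer $h_0\ge1$ such that, for every non-root bag $b$, every $h\ge h_0$, and all channel families $\nu,\nu'$,
$$\|\Phi_{b,h}(\nu)-\Phi_{b,h}(\nu')\|\le e^{-4\kappa h}.$$

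*Proof.* Fix an input rule $\psi$ and compare two systems. In both, the records in $b^-$ are set by $\psi$. The bags $h$ levels below $b$ follow $\nu$ in one system and $\nu'$ in the other. All remaining events of the history follow $\pi$. By Lemma A.1, it suffices to bound twice the total variation distance between the two laws of $X_b$.

*Choosing a scale.* Put
$$K=\max\{2,\lceil(1+\log w)/\beta\rceil\},\qquad q_0=\lfloor h/K^{2w^2+2}\rfloor,$$
and take $h$ large enough that $q_0\ge1$. The depths in $b\cup b^-$ have at most $2w^2$ positive differences. So for some $q=K^jq_0$ with $0\le j\le2w^2$, no difference lies in $(q,Kq]$. Also $(K+1)q<h$.

Since $K\ge2$, the set $b\cup b^-$ splits into clusters. Depths within a cluster differ by at most $q$, and depths in different clusters differ by more than $Kq$.

*One cluster.* Take a cluster with largest depth $m$ and nonempty output set $B$. Let $B'$ be the set of ancestors of $B$ at depth $m+1$, so that $|B'|\le w^{q+2}$. Put $m^*=\min\{k,m+1+Kq\}$ and condition on all records of depth at least $m^*$. These include the outputs of all earlier clusters.

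An ancestor of $B$ of depth less than $m^*$ has a path to $B$ of length at most $(K+1)q<h$. Each edge moves at most one step in the bag tree. The ancestor is therefore not in a bag governed by $\nu$ or $\nu'$. If its depth exceeds $m$, it is not in $b^-$ either, by the separation of clusters.

Consequently, $X_{B'}$ is generated by $\pi$ from the records at depth $m^*$. If $m^*=k$, those records are the fixed boundary, and the two conditional laws of $X_{B'}$ agree. Otherwise Assumption 3.2 bounds their distance, for any two conditionings, by
$$Aw^{q+2}e^{-\beta Kq}\le Aw^2e^{-q}.$$
Given all records of depth greater than $m$, the law of $X_B$ depends only on $X_{B'}$ and the earlier outputs. This dependence is the same in both systems.

*Combining clusters.* Couple the outputs one cluster at a time, deepest first. At most $w$ clusters contain outputs, so the norm in the lemma is at most $2Aw^3e^{-q_0}$. Since $q_0$ grows linearly with $h$, the claim follows. ∎

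**Lemma B.2 (Complex stability).** There are an integer $M\ge1$ and $0<\delta\le1/(2w)$ such that
$$\|\Phi_{b,M}(\nu+\sigma)-\Phi_{b,M}(\nu')\|\le\delta/2$$
for every non-root bag $b$, all channel families $\nu,\nu'$, and every $\delta$-perturbation $\sigma$.

*Proof.* Let $\Delta(h,\delta)$ be the supremum of $\|\Phi_{b,h}(\nu+\sigma)-\Phi_{b,h}(\nu)\|$ over non-root bags, channel families and $\delta$-perturbations.

*Step 1: a growth bound.* Put $\lambda=2w$. By (2), one gluing step turns perturbations of size $x\le1/\lambda$ into a perturbation of size at most $(1+x)^w-1\le\lambda x$. Also $\Delta(0,\delta)\le\delta$. Iterating gives
$$\Delta(h+j,\delta)\le\lambda^j\Delta(h,\delta)\quad\text{whenever the right side is at most }1.\tag{3}$$

*Step 2: interpolation.* We claim that, for $h\ge h_0$ and $\delta\le1/2$,
$$\Delta(h,\delta)^2\le e^{-4\kappa h}\,\Delta(h,24\delta).\tag{4}$$

At each bag $h$ levels below $b$, choose a channel $\Omega$ with $|\sigma|\le\delta\Omega$. Using one complex parameter $u$ for all these bags, put
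$$\mu(u)=\nu+(1+u^2)\,\delta\,(\Omega-\nu)+\operatorname{Re}\sigma+u\operatorname{Im}\sigma .$$
This curve has three properties.

- At $u=i$ it equals $\nu+\sigma$.
- For $u\in[-1,1]$ it is a channel. The linear constraints hold, and $|\operatorname{Re}\sigma+u\operatorname{Im}\sigma|\le(1+u^2)\delta\Omega$ gives $\mu(u)\ge(1-2\delta)\nu\ge0$.
- For $|u|\le3$, the difference $\mu(u)-\nu$ is a perturbation of size at most $(20+1+3)\delta$.

The polynomial $\Psi(u)=\Phi_{b,h}(\mu(u))-\Phi_{b,h}(\nu)$ therefore has norm at most $e^{-4\kappa h}$ on $[-1,1]$, by Lemma B.1. It has norm at most $\Delta(h,24\delta)$ for $|u|\le3$.

Substitute $u=(\xi+\xi^{-1})/2$ and let $\varrho=1+\sqrt2$. The circle $|\xi|=1$ maps onto $[-1,1]$. The circle $|\xi|=\varrho^2$ maps into $|u|\le3$, and $\xi=i\varrho$ maps to $u=i$.

Hadamard's three-circles theorem bounds the maximum modulus on $|\xi|=\varrho$ by the geometric mean of the maxima on $|\xi|=1$ and $|\xi|=\varrho^2$. Applying it to every norm-one linear functional of $\Psi$ proves (4).

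*Step 3: iteration.* Put $\gamma=\kappa/\log\lambda$, and enlarge $h_0$ so that $\gamma h_0\ge1$. Define
$$h_{j+1}=h_j+\lceil\gamma h_j\rceil,\qquad\delta_j=24^{-j}\lambda^{-h_0}.$$
By (3), $\Delta(h_0,\delta_0)\le1$. If $\Delta(h_j,\delta_j)\le1$, then (4) gives
$$\Delta(h_j,\delta_{j+1})\le e^{-2\kappa h_j}=\lambda^{-2\gamma h_j}.\tag{5}$$
Since $\lceil\gamma h_j\rceil\le2\gamma h_j$, inequality (3) then gives $\Delta(h_{j+1},\delta_{j+1})\le1$. Thus (5) holds for every $j$.

Now $h_j\ge(1+\gamma)^jh_0$. The right side of (5) decreases doubly exponentially in $j$, while $\delta_j$ decreases only exponentially. Choose $j$ with $e^{-2\kappa h_j}\le\delta_{j+1}/4$, and set $M=h_j$ and $\delta=\delta_{j+1}$. Inequality (5) and Lemma B.1 each contribute at most $\delta/4$. ∎

## C Proofs Supporting Section 4.2

**Proof of Lemma 4.1.** Let $R=w^{M+1}$. Each block has at most $R$ events and at most $R$ successor gates.

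Expand (1) by choosing, at each gate reached, either the term $1-z$ or the term with factor $z$. Each choice of the second kind adds at most $R$ blocks. A product with more than $k$ such choices has no coefficient of degree at most $k$. Every set contributing to $\omega_o$ therefore has at most $w+(w+kR)R$ events.

For the size bound, put $J=2\epsilon^{-R}$ and $z_0=1/(2J^R)$. For $|z|\le z_0$, induction from the leaves gives
$$|Q_b(z)|\le\epsilon^{-R}\big(1+z_0(1+J^R)\big)\le J.$$
Hence $|Q(z)|\le\epsilon^{-w}J^w$ on that disc. Cauchy's coefficient estimates give $|\omega_o|\le2\epsilon^{-w}J^wz_0^{-k}$. The claim follows because $|\hat f_o|\le1/\epsilon$ and $2\le1/\epsilon$. ∎

**Proof of Lemma 4.2.** Let $\nu_b^S$ be the channel of the subtree at $b$ when the events in $S$ follow $\pi$ and the others follow $\pi^0$. Put $\bar f(x_{\mathrm{pa}(o)})=\mathbb E[f_o\mid X_{\mathrm{pa}(o)}=x_{\mathrm{pa}(o)}]$. Define the root functional
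$$G(\nu)=\sum_x\bar f(x_{\mathrm{pa}(o)})\prod_{v\in\mathrm{root}}P_v(x_v\mid x_{\mathrm{pa}(v)})\prod_{b\text{ at level }1}\nu_b(x_b\mid x_{\rm root}),$$
where $x$ ranges over the records at levels $0$ and $1$. On channels, this is an expectation of $\bar f$. As in (2), it follows that $|G(\sigma)|\le\prod_b\|\sigma_b\|$.

Averaging $\hat f_o$ over $D_o$ gives $f_o$. Multiplying the joint law by $\rho_S$ replaces $\pi^0$ by $\pi$ on $S$. So for $S\subseteq H_o\setminus\{o\}$,
$$\mathbb E^{\pi^0}[\rho_S\hat f_o\mid\mathcal F]=G(\nu^S).\tag{6}$$

At each gate define
$$a_b=\Phi_{b,M}(\nu^\varnothing),\qquad m_b(z)=(1-z)\,a_b+z\,\Phi_{b,M}\big((m_{b'}(z))_{b'\in\mathrm{next}(b)}\big).$$
This recursion has the same form as (1). By induction and multilinearity, if the formal expansion of $Q_b$ is $\sum_Sq_S(z)\rho_S$, then $m_b=\sum_Sq_S(z)\nu_b^S$. Equation (6) now gives
$$F(z):=\mathbb E^{\pi^0}[Q(z)\hat f_o\mid\mathcal F]=G(m(z)),\qquad F(1)=\theta_o .$$

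We claim that $m_b(z)-a_b$ lies in $\mathcal Z_b$ and has norm at most $\delta$ whenever $|z|\le2$. This is immediate if $b$ has no successor gates. Suppose it holds at the successors of $b$. Each $a_{b'}$ is a channel, so the difference lies in $\mathcal Z_b$, and Lemma B.2 gives
$$\|m_b(z)-a_b\|=|z|\,\big\|\Phi_{b,M}(m(z))-\Phi_{b,M}(\nu^\varnothing)\big\|\le\delta .$$
This proves the claim. The only fact used about the logging dynamics is that $\nu^\varnothing$ is a family of channels.

It follows that $|F(z)|\le(1+\delta)^w\le2$ for $|z|\le2$. The coefficient of $z^j$ in $F$ therefore has modulus at most $2^{1-j}$. The coefficients with $j>k$ sum to at most $2^{1-k}$ in modulus. ∎

**Proof of Theorem 4.3.** Apply Assumption 3.2 with $B=\mathrm{pa}(o)$ and $h=k-1$. For any two boundary configurations $x$ and $x'$,
$$|\theta_o(x)-\theta_o(x')|\le2Awe^{-\beta(k-1)}.\tag{7}$$
By separation, the boundary can be generated before the history. Hence $\mathbb E^\pi[f_o]$ is an average of values $\theta_o(x')$, and (7) bounds its distance from $\theta_o$.

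Given $\mathcal F$, the audited histories are independent. By Lemma 4.1 and Hoeffding's inequality, with probability at least $1-\alpha$ the estimator is within $\epsilon^{-Ck}\sqrt{2\log(2/\alpha)/N}$ of its conditional mean. Adding the errors from Lemma 4.2 and (7) proves the theorem. ∎

**Proof of Corollary 4.4.** By a union bound, all $2m$ estimates have error at most $E=E(\alpha/(2m))$. Since $|\tau_s|\le1$,
$$\Big|\frac{\hat t_s}{\hat p_s}-\tau_s\Big|=\frac{|(\hat t_s-t_s)-\tau_s(\hat p_s-p_s)|}{\hat p_s}\le\frac{2E}{\hat p_s}.$$
A gap involves two groups, which gives the stated bound. ∎

## D Proofs Supporting Section 5

**Lemma D.1 (The streams are thin).** In either stream, there are $w$ and $c_0>0$, depending only on $d$ or $(\ell,r)$, with the following property. Draw $N=\lceil n^{c_0}\rceil$ events independently and uniformly from $\mathcal W$. For $2\le k\le c_0\log n$, their histories are separated and $w$-thin with probability $1-O(n^{-c_0})$.

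*Proof for growth streams.* Put $s=\lceil n^{1-1/(8d)}\rceil$. For $t>s$, let $p(t)$ be the expected number of backward paths from $t$ that stay above $s$, including the trivial path. By induction,
$$p(t)=1+\frac d{t-1}\sum_{s<u<t}p(u)\le1+d\int_s^{t-1}\frac{x^{d-1}}{s^d}\,dx=\Big(\frac{t-1}s\Big)^d\le n^{1/8}.$$
Take $c_0<1/8$. By Markov's inequality, the audited events and their ancestors above $s$ number at most $n^{3/8}$, except with probability $O(n^{-1/8})$.

Reveal the audited events, and then the parent draws of revealed events above $s$, one at a time. Each draw is uniform on at least $n^{7/8}/2$ values. The probability of a repetition among the first $(d+1)n^{3/8}$ draws is $O(n^{-1/8})$. Outside these two exceptional events, the revealed ancestries are disjoint trees.

A uniform parent $u$ of $t$ satisfies $\mathbb E[u^{-1/2}]\le2(t-1)^{-1/2}\le3t^{-1/2}$. Summing over paths and using Markov's inequality, the probability that an audited event reaches $\{1,\dots,s\}$ within $k$ steps is at most
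$$N(3d)^{k+1}(2s/n)^{1/2}.$$
This is $O(n^{-c_0})$ for small enough $c_0$.

On the remaining event, the histories are disjoint trees lying above $s$. Every ancestor of a boundary event is either deeper in the same tree or has index at most $s$. The histories are therefore separated. Singleton bags give thinness with $w=\max\{2,d\}$.

*Proof for churn streams.* Histories are layered by round, and all boundaries lie in round $T-k$. It remains to prove disjointness and to construct the bags.

Form a graph $\Theta$ on the events. Join consecutive events of each user, and join $(i,t)$ to $(j,t)$ when $i$ and $j$ are matched in round $t$. Its maximum degree is three. An event and any of its parents are joined in $\Theta$ by a path of length at most $r(2\ell-1)+1\le\Lambda:=2r\ell$.

Explore the balls of radius $\Lambda k$ around the audited events. This reveals $O(N3^{\Lambda k})$ matching partners, each uniform among the other users not yet matched in that round. Except with probability $O(N^29^{\Lambda k}/n)$, the audited users are distinct and every revealed partner is a new user. This probability is $O(n^{-c_0})$ for small $c_0$. The balls are then disjoint trees that contain the histories and their connecting paths.

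Root one such tree at $o$. Let band $j$ consist of the vertices at distance in $[j\Lambda,(j+1)\Lambda)$ from $o$. Band $0$ is the root class. For $j\ge1$, divide band $j$ into classes according to the tree ancestor at distance $(j-1)\Lambda$ from $o$. The parent of a class is the class containing that ancestor.

Consider two vertices at distance at most $\Lambda$ from each other, with the farther from $o$ in band $j\ge1$. They share their tree ancestor at distance $(j-1)\Lambda$, so their classes are equal or adjacent. Each class has at most $3^{2\Lambda}$ vertices and at most that many children. The same number bounds the parents of an event. Intersecting the classes with $H_o$ gives thinness with $w=3^{2\Lambda}$. ∎

**Proof of Theorem 5.1.** Sample as in Lemma D.1, and put $k=\lfloor c_1\log n/\log(1/\epsilon)\rfloor$. Choose $c_1$ small enough that $k\le c_0\log n$ and $\epsilon^{-Ck}\le N^{1/4}$, where $C$ is the constant in Theorem 4.3.

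If $k<2$, output zero. The claimed bound is then trivial after enlarging its constant. Otherwise use $\widehat V$ when the event of Lemma D.1 holds, and output zero when it fails.

With $\alpha=1/n$, Theorem 4.3 gives error
$$O\big(2^{-k}+e^{-\beta k}+N^{-1/4}\sqrt{\log n}\big).$$
Given the schedule, Hoeffding's inequality puts the sample average of $\mathbb E^\pi[f_o]$ within $O(\sqrt{\log n/N})$ of $V_{\mathcal W}(\pi)$, except with probability $1/n$. A union bound proves the first claim.

For the gap, apply the ratio calculation from Corollary 4.4 and clip the estimate to $[0,2]$, using zero if some $\hat p_s\le0$. If the error bound is below half the smallest group mass, every $\hat p_s$ is at least $p_s/2$. Otherwise the claimed bound is trivial. ∎

**Proof of Theorem 5.2.** Each event has one candidate, whose group is a fair coin. The two slates show or omit it. The logging policy shows it with probability $\epsilon$, and the target always shows it. Write $v^-$ for the same user's previous event, with record $0$ if there is none. Put
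$$L=\Big\lceil\frac{\log(2n^2)}{\log(1/\epsilon)}\Big\rceil\le2\log_2n+2 .$$

The two environments have the same record dynamics. In the first, all outcomes are zero. In the second, an outcome equals one exactly when the candidate is shown, belongs to group $1$, and a *signal* occurs at that event.

In each construction below, a signal has probability at most $\epsilon^L$ under logging. The two logs can then be coupled to agree with probability at least $1-n^2\epsilon^L\ge1/2$. Suppose the target gaps are $0$ and $\eta$. For any estimator, the two probabilities of erring by at least $\eta/2$ must sum to at least $1/2$.

*Cases (a) and (c).* We use a hidden run counter, in the spirit of the single-unit lower bound of Hu and Wager (2023). If the candidate is shown and an independent coin of bias $p$ succeeds, set $X_v=\min\{L,1+X_{v^-}\}$. Otherwise set $X_v=0$.

The signal is $X_{v^-}=L$. Its logging probability is at most $\epsilon^L$, and the target gap is $\eta=p^L$.

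Pinned records at distance $h$ or more can affect $X_v$ only if the counter survives $h$ consecutive events. With $p=e^{-\beta}$, the target therefore satisfies Assumption 3.2 with $A=1$. Moreover $p^L\ge e^{-\beta}n^{-3\beta/\log(1/\epsilon)}$, which proves (a).

With $p=1$, the survival probability under logging is $\epsilon^h\le2^{-h}$, while $\eta=1$. This proves (c).

*Case (b).* Let $h=\lceil\log_2L\rceil$. If the candidate is shown, set
$$X_v=\min\Big\{h+1,\ 1+\min_{u\in\mathrm{pa}(v)}X_u\Big\},$$
taking an empty minimum to be $0$. Otherwise set $X_v=0$. Then $X_v=h+1$ exactly when $v$ is in round $h+1$ or later and every event within $h$ backward steps showed its candidate.

Call $v$ *rich* if at least $2^h$ events lie within $h$ backward steps of it. The signal at $v$ requires that $v^-$ be rich, that $X_{v^-}=h+1$, and that an independent coin of bias $2^{-h-1}$ succeed. Its logging probability is at most $\epsilon^{2^h}\le\epsilon^L$.

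Pinning at distance $j\ge h+2$ does not affect the potential outcomes of an event. For $j\le h+1$, it affects them with probability at most $2^{-h-1}\le2^{-j}$. Contexts and exposures are unaffected. A union bound over $B$ gives the required mixing inequality under both policies.

Finally, follow either the same user or the newest matching partner for $h$ backward steps from round $T-1$. This reaches $2^h$ distinct events, except with probability $O(4^h/n)=o(1)$. So with probability $1-o(1)$ over the schedule, at least half the events of round $T-1$ are rich. For those schedules,
$$\eta\ge2^{-h-2}\ge\frac1{8L}\ge\frac1{32\log_2n}.$$
Averaging the two-environment bound over the schedule gives error probabilities that sum to at least $1/2-o(1)$. One of them is at least $1/5$ for large $n$. ∎
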